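# Exact Speed Limits for a Synchronous Velocity-Aided Attitude Observer, and a Correction Term that Exceeds Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous observer of van Goor, Hamel and Mahony for inertial Velocity-Aided Attitude (VAA) converges almost globally, but its yaw estimate settles much more slowly than its roll and pitch. This paper determines how much of the slow phase can be removed by design. Measurements are assumed exact, the specific force is continuous and non-zero, and the velocity states are initialised at the measured velocity. Over all schedules of the two scalar gains, the best worst-case contraction of the attitude error is the infimum of $\prod|\cos\theta_i|$, where the $\theta_i$ are angles between successive samples of the specific force. Over all locally Lipschitz correction terms that keep the original Lyapunov function non-increasing, it is $\cos\min(\Lambda,\pi/2)$, where $\Lambda$ is the total angle swept by the specific force. Both limits can be exceeded without adding states. One additional correction term gives almost-global convergence at any prescribed exponential rate, provided the specific force is persistently exciting, uniformly continuous, and bounded above and away from zero.

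## 1 Introduction

An aerial vehicle without a reliable magnetometer can recover its attitude from an inertial measurement unit (IMU) and a measurement of its velocity in the inertial frame. Roll and pitch are then revealed by gravity, while yaw is revealed only when the specific force changes direction. The time needed to acquire yaw in a gentle manoeuvre is therefore an important measure of any solution to this inertial VAA problem.

Hua (2010) and Roberts and Tayebi (2011) obtained semi-global observers using a magnetometer and high gain, and Berkane and Tayebi (2017) obtained a global observer using switching. Van Goor, Hamel and Mahony (2023a) gave a smooth, almost-globally convergent observer that needs no magnetometer and has only nine states. Their method, introduced by van Goor and Mahony (2021), is to construct a synchronous error and then choose correction terms that decrease a Lyapunov function of that error. Later developments are described by van Goor and Mahony (2025) and Berkane (2026). The simulations for the VAA observer, and for its position-aided counterpart (van Goor et al., 2023b), show a fast transient followed by slow convergence in yaw. Neither paper asks whether different gains or correction terms would remove it.

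Existing rate estimates do not settle this question. Trumpf et al. (2012) proved exponential convergence for time-varying reference directions under persistent excitation. Berkane and Tayebi (2016) solved the error dynamics of the complementary filter explicitly for fixed reference directions. For degenerate gradient flows, high gain is known to stall convergence, and Chitour, Mason and Prandi (2020) determined, up to constants, the rate for the *worst* signal with given excitation bounds. Here the trajectory is given and the *best* design is sought. Moreover, one of the gains changes the reference direction itself. Arbitrary rates or weaker excitation conditions are available if further filter states are added (Kreisselmeier, 1977; Yi, Wang and Manchester, 2022).

This paper keeps the nine-state architecture and assumes exact measurements and a continuous, non-zero specific force. Theorem 4.2 finds the optimal contraction over all schedules of the two scalar gains. Theorem 4.3 finds it over all locally Lipschitz correction terms compatible with the original Lyapunov function. To my knowledge, neither optimum was previously known. Theorem 4.4 gives up that Lyapunov function and obtains any exponential rate, almost globally, on sufficiently regular and persistently exciting trajectories. In a turn at $3^\circ$/s and $10^\circ$ of bank, for example, no tuning of the original observer achieves an asymptotic time constant below 14 minutes.

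Several tools are borrowed. The quaternion-linear form of a vector measurement is standard (Choukroun et al., 2006), and the series (12) below is the uniformisation of Jensen (1953). The final estimate in the lower bound of Theorem 4.3 follows the pattern of the speed limit of Mandelstam and Tamm (1945). The use of rotations to attain that bound is analogous to the algorithm of Grover (1997).

## 2 Preliminaries

For $x\in\mathbb R^3$, let $x^\times$ be the matrix with $x^\times b=x\times b$. For $b\in\mathrm S^2$, let $P_b:=bb^\top$. The operator norm is written $\|\cdot\|$. A rotation $Q=\exp(\theta n^\times)$, with $n\in \mathrm S^2$, satisfies

$$\operatorname{tr}(Qx^\times)=-2\sin\theta\; n^\top x,\qquad (I-Q)^\top(I-Q)=2(1-\cos\theta)(I-P_n).\tag{1}$$

For $0\le\theta<\pi$, its Rodrigues vector is $\rho=\tan(\theta/2)\,n$.

Quaternions are written $q=q_0+q_v$, and vectors are identified with pure quaternions, so that $xb=-x^\top b+x\times b$. Any $q\neq0$ represents the rotation $x\mapsto qxq^{-1}$, whose Rodrigues vector is $q_v/q_0$. Quaternions will not be normalised.

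## 3 Problem Description

The attitude $R\in\mathbf{SO}(3)$ and velocity $v\in\mathbb R^3$ of the vehicle satisfy

$$\dot R=R\Omega^\times,\qquad \dot v=Ra+g,$$

where $g$ is gravity and $\Omega$, $a$ and $v$ are measured exactly. Throughout, $\Omega$ and $a$ are continuous and $a(t)\ne0$. Write $f:=Ra$ for the specific force and $\nu:=f/|f|$ for its direction.

The observer architecture of van Goor et al. (2023a) is

$$\dot{\hat R}=\hat R\Omega^\times+\Omega_\Delta^\times\hat R,\qquad \dot{\hat v}=\hat Ra+g+\Omega_\Delta^\times\hat v+u_\Delta,\qquad \dot z=g+u_\Gamma.\tag{2}$$

With $y:=v-z$ and $\hat y:=\hat v-z$, their correction terms are

$$u_\Delta=k(v-\hat v)-\Omega_\Delta\times z,\qquad u_\Gamma=ky,\tag{3}$$

$$\Omega_\Delta=c\,\hat y\times y.\tag{4}$$

Their error and Lyapunov function are

$$R_E:=R\hat R^\top,\qquad v_E:=y-R_E\hat y,\qquad \mathcal L:=\operatorname{tr}(I-R_E)+\tfrac\alpha2|v_E|^2,$$

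where $\alpha>0$. Let $\theta\in[0,\pi]$ and $\rho$ be the angle and Rodrigues vector of $R_E$.

To compare designs on an interval $[0,T]$, set $\hat v(0)=z(0)=v(0)$. This is the only initialisation that gives $v_E(0)=0$ for every unknown attitude. Define the worst-case and small-error *contraction factors*

$$\kappa(T):=\sup_{0<\theta(0)<\pi}\frac{|\rho(T)|}{|\rho(0)|},\qquad \kappa_0(T):=\limsup_{\theta(0)\to0}\frac{|\rho(T)|}{|\rho(0)|}\le\kappa(T).$$

Here $\hat R(0)$ varies, and an undefined ratio counts as $+\infty$. The problem is to make these factors as small as possible along a given trajectory.

For times $0\le t_0\le\dots\le t_n\le T$, let $\theta_i$ be the angle between $\nu(t_{i-1})$ and $\nu(t_i)$. The answers involve

$$\Pi(T):=\inf\prod_{i=1}^n|\cos\theta_i|,\qquad \Lambda(T):=\sup\sum_{i=1}^n\theta_i,\tag{5}$$

taken over all finite sequences of times. Thus $\Lambda$ is the length of the path $\nu$. If $\nu$ stays in a narrow cone, then $-\log\Pi$ is close to $\frac12\sup\sum\theta_i^2$, which is of second order in the width of the cone.

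## 4 Observer Design

### 4.1 Error Dynamics

For arbitrary correction terms, let $w:=u_\Gamma-u_\Delta-\Omega_\Delta\times z$. Differentiation gives

$$\dot R_E=-R_E\Omega_\Delta^\times,\qquad \dot v_E=R_Ew-u_\Gamma,\qquad \dot y=f-u_\Gamma.\tag{6}$$

Let $\bar y:=R_E\hat y=y-v_E$. Along a given trajectory, $(R_E,y,\bar y)$ are global coordinates for the observer state. Under (3),

$$\dot v_E=-kv_E,\qquad \dot y=f-ky,\qquad \dot{\bar y}=f-k\bar y.\tag{7}$$

Where $y\ne0$, write $\eta:=y/|y|$. Then (7) gives $\dot\eta=(I-P_\eta)f/|y|$.

**Lemma 4.1.** *Suppose that (3) holds and that, along a solution,*

$$\Omega_\Delta=\xi_0(y-\hat y)+\hat\xi\times(y-\hat y)$$

*for locally bounded measurable $\xi_0\in\mathbb R$ and $\hat\xi\in\mathbb R^3$. Let $\xi:=R_E\hat\xi$. Then $R_E$ is represented by a solution of*

$$\dot q=\tfrac12(\xi_0+\xi)(\bar yq-qy).\tag{8}$$

*When $\bar y=y$, this reads*

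$$\dot q_0=-\xi^\top(y\times q_v),\qquad \dot q_v=(\xi_0I+\xi^\times)(y\times q_v).\tag{9}$$

*Proof.* Let $q(0)$ represent $R_E(0)$, and let $\dot q=-\frac12q(\xi_0+\hat\xi)(y-\hat y)$. The vector part of $(\xi_0+\hat\xi)(y-\hat y)$ is $\Omega_\Delta$, and its scalar part affects only $|q|$. Hence $q$ represents $R_E$ by (6). Substituting $q\hat\xi=\xi q$ and $q\hat y=\bar yq$ gives (8). The identity $yq-qy=2y\times q_v$ gives (9). ∎

It will be useful to extend (4) by a second gain $d\in\mathbb R$:

$$\Omega_\Delta=c\,\hat y\times y+d\,(|\hat y|y-|y|\hat y).\tag{10}$$

When $v_E=0$, Lemma 4.1 applies with $\xi=cy$ and $\xi_0=d|y|$. Then $q_0$ is constant and

$$\dot\rho=|y|^2\big(c(P_\eta-I)+d\,\eta^\times\big)\rho,\tag{11}$$

where the right-hand side is zero if $y=0$. This equation is exact for all $\theta(0)<\pi$, so $\kappa(T)$ is the norm of its transition matrix.

Suppose $y(\tau)\ne0$. Let $c$ and $d$ be smooth pulses, each of one sign, with integrals $C/|y(\tau)|^2$ and $D/|y(\tau)|^2$. As their supports shrink to $\tau$, the transition matrix across them tends to

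$$\exp\big(C(P_{\eta(\tau)}-I)+D\eta(\tau)^\times\big).$$

A large pulse of $c$ therefore approximates the projector $P_{\eta(\tau)}$, and a pulse of $d$ approximates any chosen rotation about $\eta(\tau)$.

### 4.2 The Limit of Gain Tuning

**Theorem 4.2.** *Consider the observer (2)–(4), and let $T>0$.*

1. *For all bounded measurable gains $c(t)\ge0$ and $k(t)\in\mathbb R$, one has $\kappa_0(T)\ge\Pi(T)$. This also holds for gains chosen by feedback, provided they are bounded and measurable along each solution.*
2. *The infimum of $\kappa(T)$ over smooth $c(t)>0$ and constant $k>0$ equals $\Pi(T)$.*
3. *Suppose that $f$ is bounded and $\nu(s)^\top\nu(t)\ge\chi>0$ for all $s,t\ge0$. For any constants $c,k>0$ and almost every initial condition $(\hat R(0),\hat v(0),z(0))$,*
$$\limsup_{t\to\infty}\,\theta(t)/\Pi(t)>0.$$

*Proof.*

**Proof of item 1).** Assume $\Pi(T)>0$, since otherwise there is nothing to prove. No two values of $\nu$ on $[0,T]$ are then orthogonal, so all their inner products are positive by continuity. Hence Lemma A.1 applies.

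Let $\gamma:=c|y|^2\geq 0$. By (11), $\dot\rho=\gamma(P_\eta-I)\rho$, which has transition matrix

$$\Phi(t,s)=e^{-\int_s^t\gamma}\sum_{n\ge0}\ \int_{s\le t_1\le\dots\le t_n\le t}\gamma(t_1)\cdots\gamma(t_n)\,P_{\eta(t_n)}\cdots P_{\eta(t_1)}\,\mathrm dt_1\cdots\mathrm dt_n.\tag{12}$$

The scalar weights are non-negative and have total mass one. Thus $\Phi$ is an average of time-ordered products of projectors. Applying item 1) of Lemma A.1 to each product gives

$$\nu(T)^\top\Phi(T,0)\,\nu(0)\ge\Pi(T).\tag{13}$$

Every initial error with $\rho(0)$ parallel to $\nu(0)$ therefore satisfies $|\rho(T)|\ge\Pi(T)|\rho(0)|$. These initial errors do not depend on the gains, so the argument also covers feedback gains.

**Proof of item 2).** By continuity, there are times $0<t_0<\dots<t_n<T$ for which the product in (5) is arbitrarily close to $\Pi(T)$. For each $t>0$, one has $ky(t)\to f(t)$ as $k\to\infty$. For a large constant $k$, it follows that $y(t_i)\ne0$ and that $\eta_i:=\eta(t_i)$ is close to $\nu(t_i)$.

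Pulses of $c$ at these times make the transition matrix approximate $P_{\eta_n}\cdots P_{\eta_0}$, whose norm is $\prod|\eta_{i-1}^\top\eta_i|$. Adding a sufficiently small positive constant to $c$ changes the transition matrix arbitrarily little. Together with item 1), this proves the claim.

**Proof of item 3).** Let $y_*$ solve $\dot y_*=f-ky_*$ with $y_*(0)=0$, and let $\Phi$ be the corresponding matrix (12). Define

$$x_*(t):=\Phi(t,0)\nu(0),\qquad m(t):=|x_*(t)|.$$

By (13), $m\ge\Pi$.

Let $\mathcal C$ be the closed convex cone generated by the values of $\nu$. Any two unit vectors in $\mathcal C$ have inner product at least $\chi$. The cone contains $y_*(t)$, so it is preserved by every product $W$ of projectors in (12), and hence it contains $x_*(t)$. For a unit vector $b\in\mathcal C$,

$$\|W\|\le\chi^{-1}|Wb|\le\chi^{-2}\nu(0)^\top Wb.$$

Averaging as in (12), with $b=x_*(s)/m(s)$, gives

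$$\|\Phi(t,s)\|\le\chi^{-2}\,m(t)/m(s).\tag{14}$$

Now fix arbitrary $y(0)$ and $\bar y(0)$. Equation (8), with $\xi_0=0$ and $\xi=c\bar y$, is linear with matrix

$$\operatorname{diag}(0,\;c\,y_*^\times y_*^\times)+O(e^{-kt}).$$

Its solutions are therefore bounded. If $\theta=o(\Pi)$, then $q$ belongs to the linear space $\mathcal S$ of solutions with $q_v=o(m)$. It suffices to show that $\mathcal S$ is a proper subspace. The corresponding initial attitudes then form a null set, and Fubini's theorem completes the argument.

For a large time $\tau$, take the solutions with $q(\tau)=1$ and $q'(\tau)=1+x_*(\tau)/m(\tau)$. For $t\ge\tau$, both have norm at most $2$ and scalar part at least $1/2$. Their Rodrigues vectors $\rho,\rho'$ are thus bounded by $4$. Both satisfy

$$\dot\rho=c\,y_*^\times y_*^\times\rho+H(t,\rho),$$

where $H$ is a quadratic polynomial in $\rho$ with coefficients $O(e^{-kt})$.

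Let $J(t):=|\rho'(t)-\rho(t)|\,m(\tau)/m(t)$. Variation of constants and (14) give

$$|J(t)-1|\le C\int_\tau^te^{-ks}J(s)\,\mathrm ds,$$

with $C$ independent of $\tau$. For large $\tau$, Grönwall's inequality yields $J\ge1/2$. Hence $q$ and $q'$ cannot both belong to $\mathcal S$. ∎

### 4.3 The Limit of the Lyapunov Design

Now let $\Omega_\Delta,u_\Delta,u_\Gamma$ be any continuous functions of $(t,\hat R,\hat v,z,v)$ that are locally Lipschitz in $(\hat R,\hat v,z,v)$, uniformly for $t\in[0,T]$. The dependence on $t$ allows any use of the IMU signals, including their future values. Neither (3) nor (4) is assumed.

Call these terms a *Lyapunov design* if, for some $\alpha>0$, one has $\dot{\mathcal L}\le0$ for all values of their arguments and every true attitude $R$. By (6), this means that

$$F(Q):=\operatorname{tr}(Q\Omega_\Delta^\times)+\alpha(y-Q\hat y)^\top(Qw-u_\Gamma)\le0\qquad\text{for all }Q\in\mathbf{SO}(3).\tag{15}$$

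**Theorem 4.3.** *Consider the architecture (2), and let $T>0$.*

1. *Every Lyapunov design satisfies $\kappa_0(T)\ge\cos\min(\Lambda(T),\pi/2)$.*
2. *The infimum of $\kappa(T)$ over Lyapunov designs equals this bound. It is approached by the terms (3), (10), with constant $k>0$ and smooth $c(t)>0$ and $d(t)$.*

In particular, the contraction factor can be made arbitrarily small if and only if the specific force has swept at least a quarter turn.

*Proof.*

**Proof of item 1).** Assume $\Lambda(T)<\pi/2$, since otherwise the bound is zero.

First consider the correction terms at states with $\hat v=v$. Taking $Q=I$ in (15) gives $(v-\hat v)^\top(w-u_\Gamma)\le0$ at every state. Letting $\hat v$ approach $v$ from every direction shows that $w=u_\Gamma$ when $\hat v=v$. At such a state, (1) gives, for all $b\in\mathrm S^2$ and $\psi\in\mathbb R$,

$$F(\exp(\psi b^\times))=-2\sin\psi\;b^\top\Omega_\Delta-2\alpha(1-\cos\psi)(b\times y)^\top(b\times u_\Gamma)\le0.$$

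Small $\psi$ of either sign forces $\Omega_\Delta=0$. It follows that $(b\times y)^\top(b\times u_\Gamma)\ge0$ for all $b$.

If $y$ and $u_\Gamma$ were linearly independent, choosing $b$ parallel to $y+u_\Gamma$ would violate this inequality. Hence, for $y\neq0$, one has $u_\Gamma=ky$ with a state-dependent scalar $k\ge0$. Approaching $y=0$ along two different lines shows that $u_\Gamma=0$ there, where we set $k=0$. The Lipschitz condition then bounds $k$ on compact sets. In summary,

$$\hat v=v\quad\Longrightarrow\quad\Omega_\Delta=0,\qquad w=u_\Gamma=ky.\tag{16}$$

Next, take $\rho(0)=\varepsilon\nu(0)$. For $\varepsilon=0$, the error remains zero and $\dot y=f-ky$ with $k\ge0$, so the solution exists on $[0,T]$. By continuous dependence, the solutions for small $\varepsilon>0$ exist on $[0,T]$ and lie in one compact set. All estimates below are uniform on $[0,T]$.

Since $\mathcal L$ is non-increasing and $v_E(0)=0$, one has $|\rho|\le\varepsilon$ and $v_E=O(\varepsilon)$. Hence $v-\hat v=v_E+(R_E-I)\hat y=O(\varepsilon)$. Compare the correction terms with their values when $\hat v$ is replaced by $v$. By (16),

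$$\Omega_\Delta=O(\varepsilon),\qquad u_\Gamma=k(t)y+O(\varepsilon),\qquad w=k(t)y+O(\varepsilon),$$

where $k(t)$ is measurable and bounded independently of $\varepsilon$.

Let $\dot y_*=f-k(t)y_*$ with $y_*(0)=0$. Then $y$ and $\hat y$ both equal $y_*+O(\varepsilon)$. Since $\Lambda(T)<\pi/2$, Lemma A.1 applies to $y_*$ and its direction $\eta_*$.

The two rotations $Q=\exp(\pm\frac\pi2\eta_*^\times)$ fix $y_*$. For these rotations, both $y-Q\hat y$ and $Qw-u_\Gamma$ are $O(\varepsilon)$. Thus (1) and (15) give

$$\eta_*^\top\Omega_\Delta=O(\varepsilon^2).$$

By (6), $\dot\rho=-\frac12\Omega_\Delta+O(\varepsilon^2)$. The scalar $\sigma:=\eta_*^\top\rho/\varepsilon$ therefore satisfies $\sigma(0)=1$, $|\sigma|\le1$ and

$$\dot\sigma\ge-|\dot\eta_*|\sqrt{1-\sigma^2}-C\varepsilon.$$

For $\varepsilon\le1$, the quantity $1-\sigma^2/(1+\varepsilon)^2$ is at least $\max(1-\sigma^2,\varepsilon/2)$. Hence

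$$\frac{\mathrm d}{\mathrm dt}\arccos\frac{\sigma}{1+\varepsilon}\le|\dot\eta_*|+C\sqrt{2\varepsilon}.$$

Integrating and using item 2) of Lemma A.1 gives

$$|\rho(T)|/\varepsilon\ge\sigma(T)\ge\cos\big(\Lambda(T)+O(\sqrt\varepsilon)\big).$$

The claim follows as $\varepsilon\to0$.

**Proof of item 2).** The stated correction terms are Lyapunov designs by Lemma A.2. In particular, they give $\kappa(T)\le1$, which settles the case $\Lambda(T)=0$.

Otherwise, let $0<\ell<\min(\Lambda(T),\pi/2)$. Choose times $0<t_0<\dots<t_n<T$ with $\sum\theta_i>\ell$. By refining and then truncating the sequence, one may arrange that $\ell<\sum\theta_i<\pi/2$. For a large constant $k$, the same inequalities hold for the angles between successive vectors $\eta_i:=\eta(t_i)$. Let $\Theta_i$ be the sum of the first $i$ of these angles.

The vector $b_0:=\eta_0$ makes angle $\Theta_1$ with $\eta_1$. Suppose that $i<n$ and $b_{i-1}$ makes angle $\Theta_i$ with $\eta_i$. Choose a rotation $Q_i$ about $\eta_i$ that places $b_i:=Q_ib_{i-1}$ on a great circle through $\eta_i$ and $\eta_{i+1}$, on the side of $\eta_i$ opposite to $\eta_{i+1}$. Then $b_i$ makes angle $\Theta_{i+1}$ with $\eta_{i+1}$. By induction,

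$$\|P_{\eta_n}Q_{n-1}\cdots Q_1P_{\eta_0}\|=\cos\Theta_n<\cos\ell.$$

Pulses of $c$ at $t_0,t_n$ and of $d$ at the intermediate times make the transition matrix of (11) approximate this product. The approximation persists when a sufficiently small positive constant is added to $c$. Since $\ell$ was arbitrary, the result follows. ∎

### 4.4 An Accelerated Correction Term

To exceed both limits within (2), the function $\mathcal L$ must be allowed to increase. Keep (3), introduce a gain $\beta\ge0$, and replace (4) by

$$\Omega_\Delta=\Big(c\,\hat y+\beta(I+\beta\hat y\hat y^\top)^{-1}\hat Ra\Big)\times(v-\hat v).\tag{17}$$

The choice $\beta=0$ recovers (4). The product $\hat Ra\times(v-\hat v)$ is the innovation used by Hua (2010). With the matrix factor in (17), its effect is to amplify the motion of the reference direction by $\sqrt{1+\beta|y|^2}$, as (21) will show.

**Theorem 4.4.** *Suppose that $f$ is uniformly continuous and $0<a_{\min}\le|f|\le a_{\max}$. Suppose also that there are $\mu,\delta>0$ such that*

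$$\max_{\tau\in[t,t+\delta]}|b\times f(\tau)|\ge\mu\qquad\text{for all }t\ge0,\ b\in\mathrm S^2.\tag{18}$$

*Consider the observer (2), (3), (17), with constants $c,k>0$ and $\beta\ge0$.*

1. *All solutions exist for all $t\ge0$. There is $\lambda>0$ such that $(R_E,v_E)=(I,0)$ is locally exponentially stable with rate $\lambda$, and $\theta+|v-\hat v|=O(e^{-\lambda t})$ for almost every initial condition.*
2. *Fix $r>0$ and any $0<\lambda<k$, and let $\beta=r^2c^2$. Item 1) holds with this $\lambda$ for all sufficiently large $c$.*
3. *Fix $k,r>0$, and let $\beta=r^2c^2$. If $\nu$ is not constant on $[0,T]$, then $\kappa_0(T)\to0$ as $c\to\infty$.*

*Proof.*

**Proof of item 1).** By (7), $y$ and $\bar y$ are bounded, so solutions are complete. Moreover, $y$ enters and remains in the ball of radius $M:=2a_{\max}/k$. Lemma 4.1 applies with $\xi_0=0$ and

$$\xi=c\bar y+\beta(I+\beta\bar y\bar y^\top)^{-1}f.$$

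For fixed $y(0)$ and $\bar y(0)$, equation (8) is therefore linear.

First consider the nominal system (9), in which $\bar y$ is replaced by $y$. Define

$$N:=\sqrt{1+\beta|y|^2},\qquad \zeta:=y\times q_v,\qquad V:=|q_v|^2+\beta|\zeta|^2.$$

Then

$$\dot q_v=\xi\times\zeta,\qquad \dot\zeta=f\times q_v-(k+y^\top\xi)\zeta.$$

Since $(I+\beta yy^\top)\xi=cN^2y+\beta f$, one obtains

$$\tfrac12\dot V=-\zeta^\top\Big(\big((I+\beta yy^\top)\xi-\beta f\big)\times q_v\Big)-\beta k|\zeta|^2=-(cN^2+\beta k)|\zeta|^2.\tag{19}$$

There is $\vartheta<1$ such that $V(t+\delta)\le\vartheta V(t)$ whenever $|y(t)|\le M$. Otherwise, normalising $V(t)=1$ and applying the Arzelà–Ascoli theorem to time shifts would give limiting signals $f,y,q_v$ on $[0,\delta]$ that satisfy the same equations with $V\equiv1$. By (19), $\zeta\equiv0$. Then $q_v$ is a non-zero constant with $f\times q_v\equiv0$. This contradicts (18), which passes to uniform limits.

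The nominal $q_v$ system is thus uniformly exponentially stable, with a rate $\lambda_0>0$ independent of $y(0)$. Integrating the equation for $q_0$ shows that the full nominal transition matrix is uniformly bounded.

The matrix of (8) differs from the nominal matrix by at most $C|v_E(0)|e^{-kt}$ in norm. Here and below, constants are uniform for $y(0)$ and $\bar y(0)$ in bounded sets. Grönwall's inequality gives $|q(t)|\le C|q(0)|$. For $|q(0)|=1$ and $0<\lambda<\min(\lambda_0,k)$, variation of constants then gives

$$|q_v(t)|+|\dot q_0(t)|\le C\big(|q_v(0)|+|v_E(0)|\big)e^{-\lambda t}.\tag{20}$$

The same estimate holds from any initial time. For small initial errors, it keeps $|q_0|$ close to one and proves local exponential stability.

By (20), $q_0(t)$ has a limit that is a linear functional of $q(0)$. This functional is non-zero, because the solution that equals $1$ at a sufficiently late time has a limit close to $1$. Outside its kernel, $\rho=q_v/q_0=O(e^{-\lambda t})$ as $t\to\infty$. The same bound holds for $v-\hat v=v_E+(R_E-I)\hat y$. For each $y(0),\bar y(0)$, the kernel gives a null set of attitudes, so Fubini's theorem proves the claim.

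**Proof of item 2).** It suffices to show that $\lambda_0$ can be taken arbitrarily large. In the nominal system, where $y\ne0$, write $q_v=\sigma\eta+p$ with $p\perp\eta$. Using $\xi^\top p=\beta|y|\dot\eta^\top p$, equation (9) becomes

$$\dot\sigma=N^2\dot\eta^\top p,\qquad \dot p=-(\dot\eta^\top p)\eta-\sigma\dot\eta-(y^\top\xi)p.$$

Also, $y^\top\xi=\gamma+\dot N/N$, where $\gamma:=|y|^2(c+k\beta/N^2)$. The vector $x:=\sigma\eta+Np$ therefore satisfies $|x|^2=V$ and

$$\dot x=\Big(\gamma(P_\eta-I)+(N-1)(\eta\dot\eta^\top-\dot\eta\eta^\top)\Big)x.\tag{21}$$

By Lemma A.3, once $|y|\le M$, every interval of length $\delta+h$ contains a subinterval of length $h$ on which $(y,f)$ lies in the compact set

$$\mathcal K:=\{(y,f)\mid |y|\le M,\ |f|\le a_{\max},\ |y\times f|\ge\mu'\}.$$

The constants $h$ and $\mu'$ do not depend on $c$. As $c\to\infty$, the matrix in (21), divided by $c$, converges uniformly on $\mathcal K$ to

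$$A(y,f):=|y|^2(P_\eta-I)+r(\eta f^\top-f\eta^\top).$$

For fixed $(y,f)\in\mathcal K$, the flow of $A$ does not increase $|x|$. A non-zero solution of constant norm would have to remain a constant multiple of $\eta$. This is impossible, since $A\eta=-r(I-P_\eta)f\ne0$. By compactness, there is $\vartheta_1<1$ with $\max_{\mathcal K}\|e^{A}\|<\vartheta_1$.

The signals $(y,f)$ have a common modulus of continuity. On an interval of length $1/c$ spent in $\mathcal K$, the matrix of (21) in the time scale $ct$ therefore differs from a constant matrix $A$ by $o(1)$, uniformly. For large $c$, each such interval contracts $|x|$ by a factor of at most $\vartheta_1$. Since $V$ never increases, one may take

$$\lambda_0=\frac{\lfloor ch\rfloor\log(1/\vartheta_1)}{\delta+h},$$

which tends to infinity with $c$.

**Proof of item 3).** With the initialisation of Section 3, the nominal system is exact and $V(0)=|q_v(0)|^2$. By the first statement of Lemma A.3, $|y\times f|$ is bounded away from zero on some subinterval of $[0,T]$, of length $h>0$ say. The preceding argument gives $|q_v(T)|\le\vartheta_1^{\lfloor ch\rfloor}|q_v(0)|$ for some $\vartheta_1<1$ and all large $c$. For each fixed $c$, one has $q_0(T)=q_0(0)+O(|q_v(0)|)$. Hence $\kappa_0(T)\le\vartheta_1^{\lfloor ch\rfloor}\to0$. ∎

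## 5 Example

Consider a level turn at rate $\omega>0$ and bank angle $0<\varphi<\pi/4$, with $g=(0,0,9.81)^\top$. Then

$$\nu(t)=(\sin\varphi\cos\omega t,\ \sin\varphi\sin\omega t,\ -\cos\varphi)^\top,$$

so that $\nu(s)^\top\nu(t)=1-\sin^2\varphi\,(1-\cos\omega(t-s))$. It follows that $\Lambda(T)=\omega T\sin\varphi$ and $\Pi(T)\ge e^{-\lambda_*T}$, where

$$\lambda_*=\omega\max_{s>0}\frac{-\log\big(1-\sin^2\varphi\,(1-\cos s)\big)}{s}.$$

Equally spaced sample times show that $-T^{-1}\log\Pi(T)\to\lambda_*$. For small bank angles, $\lambda_*\approx0.725\,\omega\varphi^2$. The best tuning thus needs a time of order $1/(\omega\varphi^2)$, while the best Lyapunov design needs a time of order $1/(\omega\varphi)$.

For constant gains, $y$ settles to a vector rotating with $f$. Its length and its angle $\psi$ to the vertical satisfy

$$|y|^2=|g|^2\Big(\frac1{k^2}+\frac{\tan^2\varphi}{k^2+\omega^2}\Big),\qquad \tan\psi=\frac{k\tan\varphi}{\sqrt{k^2+\omega^2}}.$$

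In the rotating frame, (21) is then time-invariant, with characteristic polynomial

$$s\big((s+\gamma)^2+\omega^2\cos^2\psi\big)+N^2\omega^2\sin^2\psi\,(s+\gamma).$$

Evaluating these formulas for $\omega=3^\circ$/s and $\varphi=10^\circ$ gives the following approximate values, with gains in SI units.

| Design | Slowest time constant |
|---|---|
| Correction (4), with the gains $k=5$, $c=1$ of van Goor et al. (2023a) | 13 hours |
| Correction (4), limit over all gain schedules | 850 s |
| Correction (17), $k=5$, $c=1$, $\beta=10^3$ | 27 s |
| Correction (17), $k=5$, $c=1$, $\beta=10^4$ | 2.6 s |

The specific force sweeps a quarter turn after about 173 s. At that time a Lyapunov design can make $\kappa$ arbitrarily small, whereas every tuning of (4) still has $\kappa>0.8$.

## 6 Conclusion

For exact measurements and a continuous, non-zero specific force, the slow phase of the synchronous VAA observer has an exact geometric description. Tuning its scalar gains is limited by a product of cosines along the path of the specific force. Redesigning its correction terms around the same Lyapunov function is limited by the cosine of the length of that path. The schedules used to approach these limits require advance knowledge of the trajectory and serve to establish sharpness.

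The correction (17) uses constant gains and the same nine states, and attains any exponential rate almost globally under the assumptions of Theorem 4.4. Large gains will amplify measurement noise, and that trade-off is not analysed here.

## Appendix

The first lemma shows that the auxiliary state cannot improve either quantity in (5), however $k$ is chosen.

**Lemma A.1.** *Suppose $\nu(s)^\top\nu(t)>0$ for all $s,t\in[0,T]$. Let $k$ be bounded and measurable, and let $\dot y=f-ky$ with $y(0)=0$. Then $y\ne0$ on $(0,T]$, and $\eta=y/|y|$ extends continuously by $\eta(0)=\nu(0)$. Moreover:*

1. *For all $n\ge0$ and $0\le t_1\le\dots\le t_n\le T$,*
$$\nu(T)^\top P_{\eta(t_n)}\cdots P_{\eta(t_1)}\nu(0)\ge\Pi(T).$$
2. *One has $\int_0^T|\dot\eta|\,\mathrm dt\le\Lambda(T)$.*

*Proof.* For $s\le t$,

$$y(t)=e^{-\int_s^tk}\,y(s)+\int_s^te^{-\int_\tau^tk}\,|f(\tau)|\,\nu(\tau)\,\mathrm d\tau.\tag{22}$$

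All weights are positive. Taking $s=0$ proves the initial statements and shows that every $\eta(t)$ has positive inner product with every $\nu(\tau)$.

For item 1), let $S_t$ be the set of vectors $P_{\nu(s_j)}\cdots P_{\nu(s_1)}\nu(0)$ with $j\ge0$ and $0\le s_1\le\dots\le s_j\le t$. Let $K_t$ be the closure of the set of finite sums

$$\sum_i\lambda_ix_i,\qquad x_i\in S_t,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\ge1.$$

These sets are convex, increase with $t$, and are preserved by multiplication by scalars at least one. They satisfy $P_{\nu(\tau)}K_s\subset K_t$ for $s\le\tau\le t$. By (5), every $x\in K_T$ satisfies $\nu(T)^\top x\ge\Pi(T)$.

Suppose that $x\in K_s$ is a positive multiple of $\eta(s)$, and let $t>s$. Each $\nu(\tau)$ is a positive multiple of $P_{\nu(\tau)}x$. By (22), some positive multiple $p$ of $\eta(t)$ is therefore a weighted average of $x$ and the vectors $P_{\nu(\tau)}x$, $s\le\tau\le t$.

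All the averaged vectors lie in $K_t$. They also lie in the ball $\{b\mid |b|^2\le b^\top x\}$, which has the segment from $0$ to $x$ as a diameter. By convexity, $p$ lies in both sets. Hence $p^\top x/|p|^2\ge1$, and

$$P_{\eta(t)}x=\frac{p^\top x}{|p|^2}\,p\in K_t.$$

This is again a positive multiple of $\eta(t)$, and the case $t=s$ is trivial. Induction from $\nu(0)\in K_0$ proves item 1).

For item 2), assume $\Lambda(T)<\infty$, so that $\Lambda(t)$ is continuous. Let $D(t)$ be the angle between $\eta(t)$ and $\nu(t)$. On $(0,T]$, the velocity $\dot\eta=(I-P_\eta)f/|y|$ is continuous. It points along the shortest arc towards $\nu$ and vanishes when $D=0$. The triangle inequality therefore gives, as $h\downarrow0$,

$$D(t+h)\le D(t)-h|\dot\eta(t)|+\Lambda(t+h)-\Lambda(t)+o(h).$$

For $s>0$, the continuous function $D(t)+\int_s^t|\dot\eta|-\Lambda(t)$ thus has non-positive upper right Dini derivative, and so is non-increasing. Letting $s\to0$ and using $D(0)=0$ proves the claim. ∎

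**Lemma A.2.** *For $c,k>0$, the correction terms (3), (10) give $\dot{\mathcal L}\le0$ at every state whenever*

$$\alpha k\ge\frac{(c+|d|)^2}{2c}+|d|.$$

*Proof.* If $y=0$ or $\hat y=0$, then $\Omega_\Delta=0$ and the claim follows from (7). Otherwise, let $\hat\eta:=\hat y/|\hat y|$, $b:=R_E\hat\eta-\eta$ and $R_E=\exp(\theta n^\times)$. Then

$$\Omega_\Delta=|y||\hat y|\big(c\,\hat\eta\times\eta+d(\eta-\hat\eta)\big).$$

Using $\hat\eta=R_E^\top(\eta+b)$ and $\eta^\top b=-|b|^2/2$, one has

$$n^\top(\hat\eta\times\eta)\ge\sin\theta\,|n\times\eta|^2-|b||n\times\eta|,$$

$$|n^\top(\eta-\hat\eta)|=|n^\top b|\le|b||n\times\eta|+\tfrac12|b|^2.$$

With $\sigma:=\sin\theta\,|n\times\eta|$, identity (1) gives

$$\begin{aligned}\operatorname{tr}(R_E\Omega_\Delta^\times)&\le|y||\hat y|\big(-2c\sigma^2+2(c+|d|)\sigma|b|+|d||b|^2\big)\\&\le\Big(\frac{(c+|d|)^2}{2c}+|d|\Big)|y||\hat y||b|^2.\end{aligned}$$

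The claim follows because $|v_E|^2=(|y|-|\hat y|)^2+|y||\hat y||b|^2$ and $\dot{\mathcal L}=\operatorname{tr}(R_E\Omega_\Delta^\times)-\alpha k|v_E|^2$. ∎

**Lemma A.3.** *Let $\dot y=f-ky$, with constant $k>0$ and continuous, non-zero $f$. If $y\times f\equiv0$ on a compact interval, then $\nu$ is constant there.*

*Under the assumptions of Theorem 4.4, there are $\mu',h>0$ such that, whenever $|y(t)|\le M=2a_{\max}/k$, one has $|y\times f|\ge\mu'$ on a subinterval of $[t,t+\delta+h]$ of length $h$.*

*Proof.* At a zero of $y$, one has $\dot y=f\ne0$, so $y$ has finitely many zeros on a compact interval. If $y\times f\equiv0$, then $\dot\eta=0$ and $\nu=\pm\eta$ between these zeros. By continuity, $\nu$ is constant.

For the second statement, the maximum of $|y\times f|$ on $[t,t+\delta]$ has a positive lower bound independent of $t$ and of the solution. Otherwise, the Arzelà–Ascoli theorem would give limiting signals on $[0,\delta]$ with $\dot y=f-ky$, $|f|\ge a_{\min}$ and $y\times f\equiv0$. The limiting $f$ would have constant direction, contradicting (18). The functions $y\times f$ have a common modulus of continuity, so half of this lower bound persists for a fixed time $h$. ∎
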